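# STABILITY OF THE LIMIT OF NONLINEAR PROXIMAL PREDICTION-CORRECTION ALGORITHMS UNDER RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate nonlinear proximal prediction-correction algorithm converges to a zero of a maximal monotone operator under a constant relative error tolerance $\eta$. We ask whether, for small $\eta$, this zero is close to the one found without errors, uniformly in the operator. We consider smooth strongly convex kernels $h$ and compact feasible sets in $R^n$. If the graph of $h$ lies on a quadric, then with the unit correction step and suitably scaled proximal parameters the limit moves by $O(\eta)$. If $n\le2$, then with the unit step it moves by $O(1/\log(1/\eta))$ for every kernel. In all remaining cases, which include the entropy for $n\ge3$, one arbitrarily small error in the first prediction can move the limit, for a suitable Lipschitz monotone variational inequality, by a distance that depends on $h$ alone. This happens both with the unit step and with the step length of M. Li.

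Mathematics Subject Classification: 47H05, 47J20, 65K10.

Key words and phrases: Maximal monotone operator, prediction-correction method, Bregman distance, relative error, quadric.

## 1. Introduction

Let $T$ be a maximal monotone operator on $R^n$ and $N_\Omega$ the normal cone operator of a closed convex set $\Omega$. We write $\hat T=T+N_\Omega$ and denote the set of its zeros by $\Omega^*$. Nonlinear proximal methods look for a point of $\Omega^*$ by means of a kernel $h$ and its Bregman distance

$$D_h(z,x)=h(z)-h(x)-\nabla h(x)^T(z-x).$$

Two assumptions are in force throughout.

**Assumption 1.1.** *$h$ is of class $C^\infty$ on an open convex set $\Omega_0$, and $H(x):=\nabla^2h(x)\succeq\mu I$ on $\Omega_0$ for some $\mu\ge1$.*

**Assumption 1.2.** *$\Omega\subset\Omega_0$ is compact and convex, and its interior meets the relative interior of the domain of $T$.*

**Remark 1.1.** The operator $\hat T$ is then maximal monotone with bounded domain, so $\Omega^*\neq\emptyset$. Also, $\nabla h$ has a Lipschitz constant $L$ on $\Omega$.

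The algorithm of Li [5] works as follows. Given $x^k\in\Omega$, $\beta_k>0$ and $\eta\in[0,1)$, the prediction finds $\tilde x^k$, $y^k\in T(\tilde x^k)$ and an error $e^k$ with

$$d^k:=\nabla h(x^k)-\nabla h(\tilde x^k)+e^k\in\beta_ky^k+N_\Omega(\tilde x^k),\tag{1.1}$$

$$\|e^k\|\le\mu\eta\|x^k-\tilde x^k\|.\tag{1.2}$$

The correction defines $x^{k+1}$ by

$$\nabla h(x^k)-\nabla h(x^{k+1})\in\alpha_k\beta_ky^k+N_\Omega(x^{k+1}).\tag{1.3}$$

The step length in [5] is

$$\alpha_k=\gamma_k\frac{(x^k-\tilde x^k)^Td^k}{\|d^k\|^2},\qquad 1\le\gamma_k\le\gamma_U<2.\tag{1.4}$$

We take the $\gamma_k$ to be prescribed, and put $\alpha_k=1$ if $d^k=0$. We also consider the step length of the hybrid method of Solodov and Svaiter [9],

$$\alpha_k=1.\tag{1.5}$$

A sequence produced in this way is called a *run*. It is *exact* if all $e^k$ vanish. The exact predictor exists and is unique, and exact runs with (1.5) are those of the Bregman proximal point algorithm [2].

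Eckstein [3] proved convergence under summability conditions on the errors, and [5, 9] admit a constant relative tolerance. These theorems do not say which zero is found. Since the errors in (1.2) need not be summable, the following question arises.

*If $\eta$ is small, must the algorithm find nearly the same zero as it would without errors?*

We give the algorithm some freedom to achieve this. Let a *weight* be a continuous function $w:\Omega_0\to(0,\infty)$, and let

$$\beta_k=\lambda_k/w(x^k),\qquad \inf_k\lambda_k>0.\tag{1.6}$$

Fix a weight and one of the step lengths (1.4), (1.5). Consider a run $\{x^k\}$ with tolerance $\eta$ and an exact run $\{z^k\}$ that have the same operator $T$, starting point and sequence $\{\lambda_k\}$. Let $S_\Omega(\eta)$ be the supremum of $\|\lim x^k-\lim z^k\|$ over all these data and all such pairs of runs.

We call $h$ *stable* if the weight and step length can be chosen so that $S_\Omega(\eta)\to0$ as $\eta\to0$, for every $\Omega$. We call $h$ a *quadric kernel* if a nonzero polynomial of degree at most two on $R^{n+1}$ vanishes on its graph.

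**Theorem 1.1.** *A kernel satisfying Assumption 1.1 is stable if and only if $n\le2$ or it is a quadric kernel.*

Our first aim is to prove sufficiency. This is done with the step length (1.5) in Theorems 3.2 and 3.3. Our second aim is to prove necessity, in the strong form given in Theorem 4.6: a single error suffices, and the operator, which depends on $\eta$, is single-valued and Lipschitz in the interior of $\Omega$.

For the Euclidean kernel the resolvents are nonexpansive [7], so exact proximal steps never amplify a perturbation. Reproducibility of Euclidean methods under inexact oracles is studied in [11]. Outside the Euclidean setting, chaos in entropic dynamics for zero-sum games was observed in [8]. The closest work known to us is that of Vansover-Hager, Schliserman, Schlisselberg and Koren [10], who obtain an exponential separation between mirror descent and its Euclidean case in finite-time sensitivity to the starting point. Our results concern the limit of a convergent implicit method and decide the question for each smooth kernel. In the unstable case the displacement does not shrink with the perturbation, while some nonquadratic kernels turn out to be stable in every dimension.

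## 2. Preliminaries

We write $s_k=\|x^k-\tilde x^k\|$ and $g^k=\nabla h(x^k)-\nabla h(x^{k+1})$. Subscripts on $h$ and $w$ denote partial derivatives.

**Lemma 2.1.** ([5], (2.3), (2.4), Theorems 3.2 and 3.3) *With the step length* (1.4)*, the $\alpha_k$ lie between two positive constants that depend only on $\mu$, $L$ and $\eta$. The sequence $D_h(x^*,x^k)$ is nonincreasing for every $x^*\in\Omega^*$, and $\{x^k\}$ converges to a point of $\Omega^*$.*

The corresponding estimates for (1.5) follow the pattern of [9].

**Lemma 2.2.** *With the step length* (1.5)*, for all $(z,\omega)\in\hat T$ and $x^*\in\Omega^*$,*

$$\|x^{k+1}-\tilde x^k\|\le\eta s_k,\qquad (g^k-\beta_k\omega)^T(\tilde x^k-z)\ge-\tfrac\mu2\eta^2s_k^2,\tag{2.1}$$

$$D_h(x^*,x^{k+1})\le D_h(x^*,x^k)-\tfrac\mu2(1-\eta^2)s_k^2.\tag{2.2}$$

*Moreover, $\{x^k\}$ converges to a point of $\Omega^*$.*

*Proof.* We drop $k$ and write $x^+=x^{k+1}$. Since $g-\beta y\in N_\Omega(x^+)$, the number $\varepsilon=(g-\beta y)^T(x^+-\tilde x)$ is nonnegative. Since $(d-\beta y)^T(x^+-\tilde x)\le0$, we have $\varepsilon\le(g-d)^T(x^+-\tilde x)$, that is,

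$$\varepsilon+D_h(\tilde x,x^+)+D_h(x^+,\tilde x)\le e^T(\tilde x-x^+).$$

Each Bregman term is at least $\frac\mu2\|\tilde x-x^+\|^2$. Hence $\|x^+-\tilde x\|\le\eta s$ and $\varepsilon+D_h(\tilde x,x^+)\le\frac\mu2\eta^2s^2$.

As $y\in\hat T(\tilde x)$, monotonicity gives

$$(g-\beta\omega)^T(\tilde x-z)\ge(g-\beta y)^T(\tilde x-z)\ge-\varepsilon,$$

which proves (2.1). Using this with $(z,\omega)=(x^*,0)$ in the identity

$$D_h(x^*,x)-D_h(x^*,x^+)=D_h(\tilde x,x)-D_h(\tilde x,x^+)+g^T(\tilde x-x^*)$$

proves (2.2). Thus $s_k\to0$ and $d^k\to0$. Because $d^k/\beta_k\in\hat T(\tilde x^k)$, every cluster point is a zero, and (2.2) at such a point gives convergence. □

The next two lemmas are classical in substance. The second contains the Maschke–Pick–Berwald characterization of quadrics (see [6]). We include short proofs.

**Lemma 2.3.** *Let $h$ be a quadric kernel and $w=(\det H)^{-1/(n+2)}$. Then*

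$$w(x)D_h(z,x)=w(z)D_h(x,z)\qquad\forall\,x,z\in\Omega_0,\tag{2.3}$$

$$wh_{ijk}+w_ih_{jk}+w_jh_{ik}+w_kh_{ij}=0.\tag{2.4}$$

*Proof.* Let $P(x,t)=\frac c2t^2+l(x)t-\pi(x)$ vanish on the graph, where $P\ne0$, $l$ is affine and $\deg\pi\le2$. Put $W=ch+l$. At $X=(x,h(x))$ we have $\nabla P(X)=W(x)(-\nabla h(x),1)$. With $Z=(z,h(z))$, Taylor's formula for $P$ gives

$$W(x)D_h(z,x)=-\tfrac12(Z-X)^T\nabla^2P\,(Z-X).$$

The right side is symmetric, so $W$ satisfies (2.3).

If $W$ vanished at one point, it would therefore vanish everywhere. As $h$ is not affine, this would force $P=0$. So we may assume $W>0$. Differentiating $\frac c2h^2+lh=\pi$ three times shows that $W$ satisfies (2.4). Contracting (2.4) with $H^{-1}$ in $i,j$ gives $\nabla\log\det H=-(n+2)\nabla\log W$. Hence $W$ is a constant multiple of $w$. □

**Lemma 2.4.** *Suppose that $n\ge3$ and $h$ is not a quadric kernel. Then there are $\bar x\in\Omega_0$ and $H(\bar x)$-orthonormal vectors $b_1,b_2,b_3$ with*

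$$\nabla^3h(\bar x)[b_1,b_1,b_3]\ne\nabla^3h(\bar x)[b_2,b_2,b_3].$$

*Proof.* Suppose that equality always holds. Fix $x$, use the inner product given by $H(x)$, and let $K=\nabla^3h(x)$. For each $v$, the number $\phi(v)=K[\xi,\xi,v]$ is the same for all unit vectors $\xi\perp v$. Any two vectors have a common unit normal, so $\phi$ is linear. On the unit sphere, the odd function $K[\xi,\xi,\xi]-3\phi(\xi)$ has zero derivative, hence vanishes. By polarization,

$$h_{ijk}=\phi_ih_{jk}+\phi_jh_{ik}+\phi_kh_{ij}.$$

Contraction with $H^{-1}$ gives $\phi=-\nabla\log w$ for $w=(\det H)^{-1/(n+2)}$. Thus (2.4) holds on $\Omega_0$.

Differentiate (2.4) with respect to $x_m$ and antisymmetrize in $k,m$. This gives

$$w_{im}h_{jk}+w_{jm}h_{ik}=w_{ik}h_{jm}+w_{jk}h_{im}.$$

Contraction in $j,k$ yields $\nabla^2w=cH$ for a function $c$. Symmetry of third derivatives gives $c_kh_{im}=c_mh_{ik}$, so $c$ is constant. Hence $w=ch+l$ with $l$ affine. Now (2.4) says that all third derivatives of $\frac c2h^2+lh$ vanish, so $h$ is a quadric kernel, a contradiction. □

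## 3. Stability

In this section the step length is (1.5) and the weight $w$ is smooth. Let $\{x^k\}$ be a run with tolerance $\eta$, and $\{z^k\}$ an exact run with the same $T$ and $\{\lambda_k\}$. The positive constants $c,C$ depend only on $h$, $w$ and $\Omega$. Put

$$\sigma(x,z)=D_h(z,x)/w(z),\qquad\sigma_k=\sigma(x^k,z^k),\qquad r_k=\|z^k-z^{k+1}\|.$$

On $\Omega$ we have $c\|x-z\|^2\le\sigma(x,z)\le C\|x-z\|^2$.

**Lemma 3.1.** *The inequality*

$$\sigma_{k+1}\le(1+Cr_k^m)\,\sigma_k+C\eta^2s_k^2\tag{3.1}$$

*holds with $m=1$. If $\sigma$ is symmetric, it holds with $m=2$.*

*Proof.* We drop $k$ and put $\bar g=\nabla h(z)-\nabla h(z^+)$, so that $w(z)\bar g/\lambda\in\hat T(z^+)$. Let $\bar r>0$ be a small constant such that the closed $\bar r$-neighborhood of $\Omega$ lies in $\Omega_0$.

Suppose first that $r\ge\bar r$. Monotonicity gives $(d-\frac{w(z)}{w(x)}\bar g)^T(\tilde x-z^+)\ge0$. Inserting the definitions of $d$ and $\bar g$, we get $\mu\|\tilde x-z^+\|\le C\|x-z\|+\|e\|$. By (2.1), $\sigma(x^+,z^+)\le C\sigma(x,z)+C\eta^2s^2$, which implies (3.1).

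Now let $r<\bar r$, and define

$$P=\frac g{w(z)}-\frac{\bar g}{w(x)},\qquad E=\sigma(x,z)-\sigma(x^+,z^+)-P^T(x^+-z^+).$$

We regard $P$ and $E$ as smooth functions of the independent variables

$$z,\qquad v=x-z,\qquad\xi=z-z^+,\qquad\delta=(x-x^+)-\xi.$$

The mean value theorem gives $\|P\|\le C(\|\delta\|+\|v\|r)$. Moreover:

(a) $E$ and its first derivatives vanish where $v=\delta=0$, because $x-z$, $x^+-z^+$ and $P$ all vanish there.

(b) If $\xi=0$, then $E=D_h(x-\delta,x)/w(z)$, by the three-point identity.

(c) If $\sigma$ is symmetric, then $E$ is unchanged when $(x,x^+)$ and $(z,z^+)$ are exchanged. By (b), its derivatives with respect to both $x^+$ and $z^+$ then vanish where $\xi=\delta=0$.

Expand in $\delta$ as $E=E_0+E_1^T\delta+E_2$, where $E_2$ is the integral remainder. By (a)–(c), $E_0$ vanishes to order $2$ at $v=0$ and to order $m$ at $\xi=0$, while $E_1$ vanishes at $v=0$ and at $\xi=0$. Taylor's formula in $v$ and then in $\xi$ gives

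$$|E_0|\le C\|v\|^2r^m,\qquad\|E_1\|\le C\|v\|r.$$

The term $E_2$ differs from its value at $\xi=0$ by at most $Cr\|\delta\|^2$. So $E_2\ge c\|\delta\|^2$ by (b), if $\bar r$ is small. All points used in these expansions lie within $\bar r$ of $\Omega$.

Finally, (2.1) gives $P^T(x^+-z^+)\ge-\eta s\|P\|-C\eta^2s^2$. Therefore

$$\sigma(x,z)-\sigma(x^+,z^+)\ge c\|\delta\|^2-C\|\delta\|(\|v\|r+\eta s)-C\|v\|^2r^m-C\eta^2s^2.$$

Minimizing the right side over $\|\delta\|$ proves (3.1). □

The squares $r_k^2$ always have a bounded sum, which settles the quadric case.

**Theorem 3.2.** *Let $h$ be a quadric kernel, $\alpha_k=1$ and $w=(\det H)^{-1/(n+2)}$. Then*

$$\sup_k\|x^k-z^k\|\le C\Big(\|x^0-z^0\|+\frac\eta{\sqrt{1-\eta^2}}\operatorname{dist}(x^0,\Omega^*)\Big),$$

*where $C$ depends only on $h$ and $\Omega$. In particular, $S_\Omega(\eta)=O(\eta)$.*

*Proof.* By (2.3), $\sigma$ is symmetric, so (3.1) gives

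$$\sigma_k\le\exp\Big(C\sum_jr_j^2\Big)\Big(\sigma_0+C\eta^2\sum_js_j^2\Big).$$

By (2.2), $\sum r_j^2\le C$ and $(1-\eta^2)\sum s_j^2\le C\operatorname{dist}(x^0,\Omega^*)^2$. □

For other kernels, (3.1) requires a bound on the length of the exact run. In the plane, two distinct zeros provide one.

**Theorem 3.3.** *Let $n\le2$, $\alpha_k=1$ and $w\equiv1$. Then $S_\Omega(\eta)\le C/\log(1/\eta)$ for $0<\eta\le\frac12$.*

*Proof.* Let $x^0=z^0$, and suppose that the limits $p,p'$ are at distance $\Delta>0$. Take the first coordinate axis parallel to $p-p'$. We claim that

$$\sum_kr_k\le C/\Delta.\tag{3.2}$$

Put $v^k=\nabla h(z^k)-\nabla h(z^{k-1})$. The sequences $D_h(p,z^k)$ and $D_h(p',z^k)$ are bounded and nonincreasing. Their difference is a constant plus $(p'-p)^T\nabla h(z^k)$. Hence $\sum|v_1^k|\le C/\Delta$, which proves (3.2) if $n=1$.

Let $n=2$ and $\epsilon=\mu/(4L)$. Call the step ending at $z^k$ *steep* if $|v_1^k|<\epsilon|v_2^k|$. The other steps have total length at most $C/\Delta$. Call a steep step *rising* or *falling* according as $v_2^k>0$ or $v_2^k<0$. If the step ending at $z^j$ is rising and that ending at $z^k$ is falling, then

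$$z_2^j-z_2^k\le\epsilon|z_1^j-z_1^k|.$$

Otherwise $(v^j)^T(z^j-z^k)>0>(v^k)^T(z^j-z^k)$, contrary to the monotonicity of $\hat T$.

Let $\varphi(t)$ be the supremum of $z_2^j-\epsilon|t-z_1^j|$ over the rising steps, or the constant $\min_{x\in\Omega}x_2$ if there are none. This function is $\epsilon$-Lipschitz. Rising steps end on or below its graph, and falling steps end on or above it.

For a steep step, strong monotonicity of $\nabla h$ gives

$$v_2^k(z_2^k-z_2^{k-1})\ge(\mu-\epsilon L)r_{k-1}^2.$$

So $z_2^k-z_2^{k-1}$ has the sign of $v_2^k$ and modulus at least $3\epsilon r_{k-1}$. Consequently, the bounded function $|z_2-\varphi(z_1)|$ decreases by at least $2\epsilon r_{k-1}$ in a steep step. In any other step it increases by at most $2r_{k-1}$. This proves (3.2).

Now (3.1) and (2.2) give $\Delta\le C\eta e^{C/\Delta}$. Thus $1/\eta\le e^{2C/\Delta}$, as required. □

## 4. Instability

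In this section $n\ge3$ and $h$ is not a quadric kernel. The construction uses a rotation which preserves the Bregman distances from two fixed zeros. At one place on its orbits we push towards the first zero, and at another towards the second. Because the Hessian differs at the two places, alternating these pushes enlarges the gap between two trajectories.

Take $\bar x,b_1,b_2,b_3$ from Lemma 2.4. We may assume that $\bar x=0$, $h(0)=0$ and $\nabla h(0)=0$. Complete the $b_i$ to an $H(0)$-orthonormal basis. We write points in this basis, and gradients and operator values in the dual basis. This does not affect monotonicity, $D_h$, (1.1) or (1.3), and the norm in (1.2) and (1.4) remains the original one. Thus $H(0)=I$ and $h_{113}(0)\ne h_{223}(0)$.

Write $u=\nabla h(x)$, and $i'=3-i$ for $i\in\{1,2\}$. For a small $\theta\ne0$ put

$$p_1=0,\qquad p_2=\theta b_3,\qquad f_i(x)=D_h(p_i,x)-h(p_i).$$

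Then

$$f_1-f_2=\theta u_3,\qquad df_i=(x-p_i)^Tdu,\qquad\nabla f_i(x)=H(x)(x-p_i).\tag{4.1}$$

Let $\Omega\subset\Omega_0$ be a closed ball about $0$ on which $\nabla^2f_1\succ0$. For small $a>0$, the set $\{x\in\Omega\mid f_1(x)\le2a\}$ lies in the interior of $\Omega$. As a function of $u$, $f_1$ is strongly convex near its minimizer $0$. Hence

$$\Sigma=\{x\in\Omega\mid f_1=a,\ u_3=\dots=u_n=0\}$$

corresponds to a closed convex curve around the origin of the $(u_1,u_2)$-plane. Let $q_i\in\Sigma$ be the point with $u_i>0$ and $u_{i'}=0$, and put

$$m_i=\frac{\nabla f_i(q_i)^T(q_i-p_{i'})}{\nabla f_i(q_i)^T(q_i-p_i)}.$$

If both quotients were evaluated at the same point, their product would be at most $1$ by the Cauchy–Schwarz inequality.

**Lemma 4.1.** *One can fix $a$ and $\theta$ so that $m_1,m_2>0$ and $m_1m_2>1$. One can also ensure that $p_2\in\Omega$, $\nabla^2f_2\succ0$ on $\Omega$, and $f_i(p_j)\le a/4$ for all $i,j$.*

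*Proof.* Let $\kappa_i=b_3^TH(q_i)q_i/q_i^TH(q_i)q_i$. Since $h_3$ vanishes at $0$ and at $q_i$, Taylor's formula gives

$$b_3^TH(q_i)q_i=\tfrac12\nabla^3h(0)[q_i,q_i,b_3]+O(\|q_i\|^3).$$

Hence $\kappa_i\to\frac12h_{ii3}(0)$ as $a\to0$, and we can fix $a$ with $\kappa_1\ne\kappa_2$. By (4.1), $m_1=1-\theta\kappa_1$ and $m_2=1+\theta\kappa_2+O(\theta^2)$. Any sufficiently small $\theta$ with the sign of $\kappa_2-\kappa_1$ has all the required properties. □

Choose compact intervals $I_i\subset(0,\infty)$ with $m_i$ in the interior of $I_i$ and $\min I_1\cdot\min I_2>1$. Let $\chi_i\ge0$ be a smooth function which near $\Sigma$ is a positive multiple of $1-u_i/(u_1^2+u_2^2)^{1/2}$. We scale it so that $f_i-\chi_i$ is convex on $\Omega$. Note that $\nabla\chi_i(q_i)=0$.

Let $\rho\in(0,a/4]$, to be fixed below. A *wall* of type $i$ and level $c\in[a-\rho,a]$ is one of the convex functions

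$$\psi=f_i-c\qquad\text{or}\qquad\psi=f_i-c-\chi_i.$$

The second is called *localized*. A wall is *active* where $\psi>0$, which requires $f_i>c$. With $Jx=(-x_2,x_1,0,\dots,0)$ and finitely many walls $\psi_j$, consider the fields

$$F(x)=\tau Jx+\sum_j\epsilon_j\,\psi_j(x)_+\nabla\psi_j(x),\qquad\tau\ge0,\quad0<\epsilon_j\le1.\tag{4.2}$$

They are Lipschitz and monotone on $\Omega$. Since $\psi_j(p_i)\le-a/2$, both $p_1$ and $p_2$ are zeros of $F$. By convexity, $\nabla\psi_j(x)^T(x-p_i)\ge a/2$ wherever $\psi_j$ is active. Also $(Jx)^T(x-p_i)=0$, so

$$F(x)^T(x-p_i)\ge\frac a2\sum_j\epsilon_j\psi_j(x)_+,\qquad i=1,2.\tag{4.3}$$

We first work in continuous time. Let $A$ be a field (4.2) with $\tau=1$ and only localized walls. Call $z$ *admissible* if $\|z-q_1\|\le\rho$ and $a-\rho/2\le f_i(z)\le a$ for $i=1,2$. For such $z$ consider

$$\frac d{dt}\nabla h(x(t))=-A(x(t)),\qquad x(0)=z.\tag{4.4}$$

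By (4.1) and (4.3), $f_1$ and $f_2$ are nonincreasing along the solution. It therefore exists for all $t\ge0$, and $f_i(x(t))$ has a limit $Y_i(z)$. Call $\int\epsilon_j\psi_j(x(t))_+\,dt$ the *impulse* of $\psi_j$. By (4.3), the impulse after time $t$ of a wall of type $i$ and level $c$ is at most

$$\frac2a\,\big(f_i(x(t))-c\big)_+.\tag{4.5}$$

In the same way, all walls of one type together have impulse at most $2\rho/a$. The term $Jx$ changes none of $f_1,u_3,\dots,u_n$, so these quantities vary by $O(\rho)$. Hence the trajectory stays in a neighborhood of $\Sigma$ that shrinks to $\Sigma$ as $\rho\to0$, uniformly in $A$ and $z$. Where a wall of type $i$ is active we also have $\chi_i<\rho$, so the trajectory is close to $q_i$.

We now fix $\rho$, depending only on $h$, so small that the following hold.

(P1) Whenever a wall $\psi$ of type $i$ is active along (4.4), the ratio $\nabla\psi^T(x-p_{i'})/\nabla\psi^T(x-p_i)$ belongs to $I_i$.

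(P2) Every orbit of $\dot u=-Jx$ that meets the closure of the above neighborhood contains a zero of $\chi_1$ and a zero of $\chi_2$.

For (P2), observe that on each plane where $u_3,\dots,u_n$ are constant, $\dot u=-Jx$ is a Hamiltonian system with Hamiltonian $f_1$ (compare [1]). Its orbits near $\Sigma$ are closed convex curves around the origin of that plane.

**Lemma 4.2.** *Let $z$ be admissible.*

(i) *If $A$ has a wall of type $i$ and level $c$, then $Y_i(z)\le c$.*

(ii) *Add to $A$ a localized wall of type $i$ and level $c\le Y_i(z)$, with coefficient $\epsilon$. As $\epsilon\to0$, the new limits satisfy*

$$Y_i^\epsilon(z)=c+o(1),\qquad Y_{i'}^\epsilon(z)=Y_{i'}(z)-m\,(Y_i(z)-c)+o(1),$$

*where $m\in I_i$ may depend on $\epsilon$ and $z$.*

*Proof.* (i) We use LaSalle's argument [4]. The $\omega$-limit set of the trajectory is invariant, and $f_1,f_2$ are constant on it. By (4.3) no wall is active there, so it consists of orbits of $\dot u=-Jx$. By (P2) it contains a zero of $\chi_i$. At that point the wall has the value $Y_i(z)-c$, which is therefore nonpositive.

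(ii) Given $\delta>0$, choose a time $t$ at which the old trajectory satisfies $|f_l-Y_l(z)|<\delta$ for $l=1,2$. For small $\epsilon$, the new trajectory does too. By (i) and (4.5), after time $t$ the old walls change $f_1$ and $f_2$ by $O(\delta)$.

Let $D$ be the amount by which the new wall lowers $f_i$ after time $t$. This wall acts only while $f_i>c$, so $D\le Y_i(z)-c+\delta$. Part (i) for the new field gives $D\ge Y_i(z)-c-O(\delta)$. By (P1), the new wall lowers $f_{i'}$ by $mD$ with $m\in I_i$. Since $\delta$ is arbitrary, the assertion follows. □

**Lemma 4.3.** *There is $c_0>0$, depending only on $h$, with the following property. If $z,z'$ are admissible and $0<\max_i|f_i(z)-f_i(z')|<c_0$, then for some $A$ the limits of $f_1-f_2$ along the trajectories from $z$ and $z'$ differ by at least $c_0/2$.*

*Proof.* Start with $A=J$, for which $Y_i=f_i$, and put $G_i=Y_i(z)-Y_i(z')$. A *move of type $i$* adds a localized wall of type $i$ and level $\min\{Y_i(z),Y_i(z')\}$, with a small coefficient. By Lemma 4.2, up to errors as small as we please, its effect is

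$$G_i\mapsto0,\qquad G_{i'}\mapsto G_{i'}-mG_i,\qquad m\in I_i.$$

It lowers each of the four limits by at most $C\max_l|G_l|$, where $C$ depends only on $I_1,I_2$.

For at least one $i$, the compact set $G_{i'}-I_iG_i$ does not contain $0$. Otherwise $G_2=mG_1$ and $G_1=m'G_2$ with $mm'>1$, so that $G=0$. Begin with a move of this type, and then alternate the types.

After the first move, one component of $G$ is nonzero and the other is negligible in comparison. Each later move transfers the large component to the other position and multiplies it by an element of $-I_i$. Let $R_j=\max_l|G_l|$ after $j$ moves, and fix $\Lambda$ with $1<\Lambda<\min I_1\cdot\min I_2$. Choosing the coefficients successively small enough, we have for $j\ge1$

$$R_{j+2}\ge\Lambda R_j>0,\qquad |G_1-G_2|\ge R_j/2\ \text{ after $j$ moves}.$$

Stop as soon as $R_j\ge c_0$. Until then, the sum of the $R_j$ is at most $c_0(1+2\Lambda/(\Lambda-1))$. For small $c_0$, the limits are thus lowered by at most $\rho/2$ in total. So all levels lie in $[a-\rho,a]$, and every move is permitted. □

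We return to the algorithm. Fix a weight $w$, a step length (1.4) or (1.5), and $\eta\in(0,1)$. Constants may now depend on these choices. A *run of $F$* means a run with

$$T=F+N_\Omega,\qquad\beta_k=1/w(x^k),\qquad x^0=q_1.$$

The products $\alpha_k\beta_k$ lie between two positive constants. Define the impulse of $\psi_j$ at step $k$ by $\nu_j^k=\alpha_k\beta_k\epsilon_j\psi_j(\tilde x^k)_+$.

**Lemma 4.4.** *Consider a run of a field* (4.2) *with $e^k=0$ for $k\ge k_0$. For these $k$,*

$$\nabla h(x^{k+1})=\nabla h(x^k)-\alpha_k\beta_kF(\tilde x^k).\tag{4.6}$$

*If $\psi_j$ has type $i$ and level $c$, then*

$$\sum_{k\ge k_0}\nu_j^k\le C\big(f_i(x^{k_0})-c\big)_+,\tag{4.7}$$

*with $C$ independent of $F$.*

*Proof.* By Lemmas 2.1 and 2.2, $f_i(x^k)$ is nonincreasing and at most $a$. For $k\ge k_0$, (2.2) applied to an exact unit step also gives $f_i(\tilde x^k)\le f_i(x^k)$. All these points are therefore interior to $\Omega$. Hence $d^k=\beta_kF(\tilde x^k)$, and (4.6) holds. Dropping $k$, we have

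$$f_i(x^+)-f_i(x)=D_h(x,x^+)-\alpha d^T(x-\tilde x)-\alpha d^T(\tilde x-p_i).$$

Moreover,

$$D_h(x,x^+)\le\alpha d^T(x-x^+)-\tfrac12\|x-x^+\|^2\le\alpha d^T(x-\tilde x).$$

For (1.5), the last inequality holds because $x^+=\tilde x$. For (1.4), it holds because the middle expression is at most $\frac12\alpha^2\|d\|^2$ and $\gamma_k<2$. So (4.3) gives $f_i(x^{k+1})\le f_i(x^k)-\frac a2\nu_j^k$.

Put $E_k=(f_i(x^k)-c)_+$. If $E_{k+1}>0$, then $\nu_j^k\le\frac2a(E_k-E_{k+1})$. If $E_{k+1}=0$, then $\nu_j^k\le\alpha_k\beta_kE_k\le C(E_k-E_{k+1})$. Summation proves (4.7). □

The next lemma produces the initial gap from one error.

**Lemma 4.5.** *There is a field $B$ of the form* (4.2)*, with $\tau=0$, and two runs of $B$ with the following properties. The first is exact. The second has its first predictor in the interior of $\Omega$, satisfies* (1.2) *strictly at $k=0$, and is exact afterwards. Their limits $z,z'$ satisfy the hypotheses of Lemma 4.3.*

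*Proof.* Let $\Gamma_{ij}=(q_1-p_i)^TH(q_1)(q_1-p_j)$. At $q_1$ we have $u_3=0$ and $u^Tq_1>0$, so $q_1$ is not a multiple of $b_3$. Hence $\Gamma$ is invertible. Note that $m_1=\Gamma_{12}/\Gamma_{11}$, and put $\vartheta=\beta_0\Gamma_{11}/(1+\beta_0\Gamma_{11})$. For small $\zeta,\ell>0$, let $B$ have the two walls

$$\psi_1=f_1-a+\ell,\qquad\psi_2=f_2-a+(1-\zeta)m_1\vartheta\ell,$$

both with coefficient $1$. We shall fix $\zeta$ and then let $\ell\to0$.

Consider first the exact run with the wall $\psi_1$ alone. By Lemma 4.4 its total impulse is $O(\ell)$, and all iterates and predictors lie within $O(\ell)$ of $q_1$. By (1.1) and (4.1), uniformly in $k$,

$$\psi_1(\tilde x^k)+\beta_0\Gamma_{11}\psi_1(\tilde x^k)_+=\psi_1(x^k)+o(\ell)\le\ell+o(\ell).$$

Thus $a-f_1(\tilde x^k)\ge\vartheta\ell+o(\ell)$, with equality for $k=0$. Up to $o(\ell)$, the vector $\nabla h(\tilde x^k)-\nabla h(q_1)$ is a multiple of $\nabla f_1(q_1)$. Hence

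$$a-f_2(\tilde x^k)=m_1\big(a-f_1(\tilde x^k)\big)+o(\ell).$$

It follows that $\psi_2(\tilde x^k)<0$ for all $k$ when $\ell$ is small. This run is therefore also the exact run of $B$, and it receives no impulse from $\psi_2$.

For the second run, take $\hat x=\tilde x^0+2\zeta(x^0-\tilde x^0)$ as first predictor. Its error is

$$e^0=(\nabla h+\beta_0B)(\hat x)-(\nabla h+\beta_0B)(\tilde x^0).$$

Thus $\|e^0\|\le C\zeta\|x^0-\tilde x^0\|$, with $C$ independent of $\zeta$ and $\ell$. Fix $\zeta$ so small that (1.2) holds strictly. Since $\psi_2(\hat x)=\zeta m_1\vartheta\ell+o(\ell)$, this run receives from $\psi_2$ an impulse bounded below by a positive multiple of $\ell$. Its total impulse is again $O(\ell)$.

For either run, let $\nu\in R^2$ be the vector of total impulses of the two walls. By (4.1), the value of $(f_1,f_2)$ at the limit is $(a,a)-\Gamma\nu+O(\ell^2)$. As $\Gamma$ is invertible, these values differ for small $\ell$. Both limits lie within $O(\ell)$ of $q_1$ and satisfy $f_i\le a$, which gives the remaining hypotheses. □

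**Theorem 4.6.** *Let $n\ge3$, and let $h$ not be a quadric kernel. There are a closed ball $\Omega\subset\Omega_0$ and a number $c_h>0$, depending only on $h$, with the following property.*

*For either step length, every weight $w$ and every $\eta\in(0,1)$, there are a Lipschitz monotone map $F:\Omega\to R^n$ and two runs from the same point, with $T=F+N_\Omega$ and $\beta_k=1/w(x^k)$, whose limits are at distance at least $c_h$. The first run is exact. The second has tolerance $\eta$ and $e^k=0$ for all $k\ge1$.*

*Proof.* Take $B,z,z'$ from Lemma 4.5, and then $A$ from Lemma 4.3. For $0<\tau\le1$, the field $F=B+\tau A$ has the form (4.2). Consider its exact run, and the run which uses the first predictor $\hat x$ and is exact afterwards. The error $e^0$ of the latter has changed by $O(\tau)$, so (1.2) still holds for small $\tau$.

We claim that, as $\tau\to0$, the value of $f_1-f_2$ at the limit of the first run tends to $Y_1(z)-Y_2(z)$. The same proof applies to the second run and $z'$.

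Let $\delta>0$. By Lemma 4.2(i), there is a time $t_*$ at which the solution of (4.4) satisfies

$$|f_1-f_2-Y_1(z)+Y_2(z)|<\delta,\qquad f_i-c<\delta,\tag{4.8}$$

the latter for every wall of $A$, with $i$ its type and $c$ its level.

Let $0<\delta'<\delta$, and choose $k_0\ge1$ such that the run of $B$ is within $\delta'$ of $z$ at step $k_0$. An exact step depends continuously on its starting point and on $\tau\ge0$. Indeed, the predictor does so by strong monotonicity, and $\alpha_k$ is bounded and is continuous where $d^k\ne0$. The step with predictor $\hat x$ is continuous in $\tau$ as well. Hence, for small $\tau$, the run of $F$ satisfies $\|x^{k_0}-z\|\le2\delta'$.

Since $B(z)=0$, (4.3) shows that $f_i(z)$ is at most the level of the wall of type $i$ in $B$. By (4.7), $\sum_{k\ge k_0}\|B(\tilde x^k)\|\le C\delta'$. In particular, $\|\tilde x^k-x^k\|\le C(\tau+\delta')$ for $k\ge k_0$.

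From step $k_0$ on, (4.6) is thus an Euler scheme for (4.4) with time steps $\tau\alpha_k\beta_k$. On $[0,t_*+1]$ its perturbations have total size $O(\tau+\delta')$. By Gronwall's inequality, some iterate $x^{k_1}$ with $k_1\ge k_0$ lies within $C_{A,t_*}(\tau+\delta')$ of $x(t_*)$. Taking $\delta'$ and then $\tau$ small, we find that $x^{k_1}$ satisfies (4.8).

By (4.7), the total impulse of all walls after step $k_1$ is $O(\delta)$. The term $\tau Jx$ in (4.6) does not change $u_3$. So $f_1-f_2=\theta u_3$ changes by only $O(\delta)$ after step $k_1$, and the claim follows.

By Lemma 4.3, for small $\tau$ the values of $f_1-f_2$ at the two limits differ by at least $c_0/4$. This function has a Lipschitz constant on $\Omega$ that depends only on $h$, which proves the theorem. □

Theorem 1.1 follows from Theorems 3.2, 3.3 and 4.6.

## 5. Two examples for application

**Example 1.** (Separable kernels) Let $h(x)=\sum_j\varphi_j(x_j)$ satisfy Assumption 1.1, with $n\ge3$. If $h$ is a quadric kernel, then (2.4) with indices $(j,j,i)$, $j\ne i$, gives $w_i=0$. With indices $(i,i,i)$ it then gives $\varphi_i'''=0$. So a separable kernel is stable only if it is quadratic.

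In particular, Theorem 4.6 applies to the nonquadratic examples proposed in [5],

$$\sum_j(x_j\log x_j-x_j)\qquad\text{and}\qquad\frac1q\sum_jx_j^q\quad(q>1,\ q\ne2),$$

restricted to a small box in the positive orthant and scaled so that $H\succeq I$. Any constant $\beta_k\equiv\beta$ is covered by taking $w\equiv1/\beta$.

**Example 2.** (A stable nonquadratic kernel) The graph of $h(x)=-\sqrt{1-\|x\|^2}$ over the open unit ball lies on a sphere. Here $H\succeq I$ and $\det H=(1-\|x\|^2)^{-(n+2)/2}$. By Theorem 3.2, the choice

$$\alpha_k=1,\qquad\beta_k=\lambda_k\big/\sqrt{1-\|x^k\|^2}$$

keeps every run within $O(\eta)$ of the exact run from the same point, for all $k$. On each compact $\Omega$ the bound is uniform in $T$ and $\{\lambda_k\}$.

## 6. Concluding remarks

A small relative tolerance guarantees convergence, but it need not determine the limit even approximately. For smooth strongly convex kernels and compact feasible sets, the limit can be made uniformly insensitive to such errors, within the schemes (1.1)–(1.6), exactly when $n\le2$ or the graph of the kernel lies on a quadric. This gives a criterion for the choice of $h$, a topic raised at the end of [5].

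The instability theorem covers both step lengths, whereas the two upper bounds are proved only for (1.5). We do not know whether the logarithmic bound in the plane is optimal, or whether every nonquadratic quadric kernel remains stable with a constant weight.
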